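# The Computational Price of Self-Play in Feedback-Based Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback-based tree search fits a value function to the output of depth-limited searches and uses it at the leaves of later searches. We ask whether this method, or any other, can solve a zero-sum game efficiently under favorable conditions: the optimal values are linear in $D$ known features, a simulator is available, and states can be drawn from a distribution that covers every way of playing. With one player, these conditions give a polynomial-time algorithm. We prove that with two players they do not, assuming subexponential hardness of learning with errors (LWE), although polynomially many samples still suffice. We also determine the role of the horizon $H$. With $A$ actions and concentrability coefficient $C$, a self-play version of feedback-based tree search with depth $d$ runs in time $\mathrm{poly}(D)\,(AC)^{O(d+H/d)}$. If LWE is exponentially hard, the resulting exponent $\sqrt H$ is optimal up to logarithmic factors among all algorithms polynomial in $D$, and substantially shallower algorithms cannot attain it.

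## 1. Introduction

Strong game-playing programs alternate between two steps. Tree search produces training targets, and supervised learning turns the targets into an evaluator for the next search (Anthony et al., 2017; Silver et al., 2017). The hope behind this loop is that it makes expert data unnecessary: if the optimal value function could be learned from a perfect teacher, it should also be learnable from self-play.

Jiang, Ekwedike and Liu (2018) analyzed such a loop for Markov decision processes (MDPs), under the name *feedback-based tree search*. They assume a simulator and a sampling distribution with bounded concentrability. They list self-play as their first open direction. They also ask how to choose the search depth, since deeper trees cost more but need fewer iterations.

We study both questions in a setting without the usual obstacles. Coverage removes the need to explore. The optimal values are exactly linear, so there is no approximation error and regression is a linear program. The game is turn-based, fully observed and of finite horizon.

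**Main Contributions.** Our main finding is that the second player creates a computational barrier on its own.

1. Under LWE, no polynomial-time algorithm solves these games (Theorem 3(a)). In our instances the first player can guarantee a payoff of $1/4$, yet an efficient learner earns $o(1)$ even against a uniformly random opponent. The bound applies to all algorithms, including those that search during play.
2. Under the same conditions, MDPs are solvable in polynomial time and games are solvable with polynomially many samples (Theorem 2). The barrier therefore separates two players from one, and computation from statistics.
3. A self-play version of feedback-based tree search runs in time $\mathrm{poly}(D)(AC)^{O(d+H/d)}$ (Theorem 1). Under exponential hardness of LWE, this exponent is optimal up to logarithmic factors at every depth $H^\alpha$ with $\alpha\le 1/2$, and greater depth does not improve it (Theorem 3(b,c)).

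The lower bounds are the principal contribution. The upper bounds adapt known techniques.

## 2. Related Work

Approximate dynamic programming for zero-sum games is analyzed by Lagoudakis and Parr (2002) and Pérolat et al. (2015), and with lookahead by Winnicki and Srikant (2023) and Becker and Sunberg (2025). These guarantees, like that of Jiang et al. (2018), depend on how well *intermediate* value functions can be fitted. We assume only that the optimal ones are representable. In MDPs with a simulator and coverage, this is known to be enough statistically (Mhammedi et al., 2024; Xi and Xie, 2026).

The closest hardness results are those of Kane et al. (2022, 2023), who show that MDPs with linear optimal values are computationally hard. No covering distribution is supplied there, and Theorem 2 shows that supplying one removes the hardness. Golowich et al. (2024) use a cryptographic assumption to separate exploration from regression. To our knowledge, no earlier hardness result holds with linear optimal values, a simulator and coverage of all policies together.

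Li (2026), building on Krishnamurthy et al. (2025), obtains an $\exp(\Theta(\sqrt H))$ sample complexity for a different problem, policy learning from resets. We borrow from that work the layout of $\sqrt H$ combination locks with geometrically decreasing stakes.

Our game also uses the encryption scheme of Regev (2009) and a chain of independent keys, as in leveled homomorphic encryption (Gentry, 2009). Its actions come from the inner-product protocol of Aaronson and Wigderson (2009). Writing such a protocol as a maximum of inner products is an idea of Abboud et al. (2017).

Our search routine combines sparse sampling (Kearns et al., 2002) with multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023). Our MDP algorithm is a version of the smoothed approximate linear program of Desai et al. (2012).

## 3. Problem Formulation

A game has levels $h=1,\dots,H$, finite state spaces $\mathcal S_h$ of arbitrary size, and $A\ge2$ actions. Each state belongs to one of two players, Max and Min. An MDP is a game in which Max owns every state. Action $a$ in state $s$ pays Max $r(s,a)$ and leads to a state drawn from $P(\cdot\mid s,a)$. The absolute rewards along any path sum to at most $1$. Write

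$$
(P_af)(s)=\sum_{s'}P(s'\mid s,a)f(s'),\qquad (Tf)(s)=\operatorname{opt}_a\,[\,r(s,a)+(P_af)(s)\,],
$$

where opt is max or min according to the owner of $s$. The optimal values are $V^*_{H+1}=0$, $V_h^*=TV^*_{h+1}$ and $Q_h^*(\cdot,a)=r(\cdot,a)+P_aV^*_{h+1}$. Let $\bar T$ denote $T$ followed by clipping to $[-1,1]$.

Each level has a sampling distribution $\rho_h$, and play starts from $\rho_1$. We write $\rho_hf$ for the mean of $f$, and $\|f\|_h=\rho_h|f|$. A strategy for Max is *$\epsilon$-optimal* if its expected payoff against every opponent is at least $\rho_1V_1^*-\epsilon$. The definition for Min is symmetric.

An algorithm may draw states from any $\rho_h$. It may also call the simulator, with any action, at any state it has seen. It *solves* the game to accuracy $\epsilon$ if it produces $\epsilon$-optimal strategies with probability at least $2/3$. Running time includes training and playing one game.

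An algorithm has *depth* $d$ if it never simulates more than $d$ consecutive transitions beyond a draw from some $\rho_h$ or a position of the game it is playing. Rollouts count toward the depth.

## 4. Feedback-Based Tree Search for Self-Play

Given features $\phi(s),\phi(s,a)\in\mathbb R^D$, let $\mathcal F=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|_1\le1\}$. The subroutine `Regress` minimizes the empirical absolute deviation over $\mathcal F$, which is a linear program. The subroutine `Search` is specified in Section B.3.

> 1. Set $V_{H+1}=0$. For $h=H,\dots,1$, perform Steps 2–4.
> 2. Draw $N_0$ states from $\rho_h$.
> 3. From each one, run `Search` to depth $d_h=\min(d,H+1-h)$. Evaluate leaves by $V_{h+d_h}$, clipped to $[-1,1]$.
> 4. Apply `Regress` to the root values to obtain $V_h$.
> 5. For each $h$ and $a$, draw fresh states from $\rho_h$. Label each with $r(s,a)$ plus the average of clipped $V_{h+1}$ over sampled successors. Apply `Regress` with features $\phi(\cdot,a)$ to obtain $Q_h(\cdot,a)$. Return the strategies that are greedy for $Q$.
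>
> **Figure 1.** Self-play algorithm with search depth $d$.

Unlike Jiang et al. (2018), we regress on the root values themselves. Any $d$ consecutive levels can be processed together, so there are $\lceil H/d\rceil$ feedback iterations. The returned strategies need no search.

## 5. Assumptions

**Assumption 1 (Linear Optimal Values).** The features are known and satisfy $\|\phi\|_\infty\le B$, where $B\ge1$. For each $h$, there are $\theta_h,\theta_h'$ in the unit $\ell_1$ ball with $V_h^*(s)=\langle\theta_h,\phi(s)\rangle$ and $Q_h^*(s,a)=\langle\theta'_h,\phi(s,a)\rangle$.

**Assumption 2 (Concentrability).** For all $h\le h'$ and all Markov strategies of the two players, the state at level $h'$ of a play started from $\rho_h$ has law at most $C\rho_{h'}$.

These two assumptions hold throughout, and rewards and features are rationals of polynomial length. The next assumption is used only for lower bounds.

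Let $q$ be the least prime above $n^3$. Let $\chi$ be a centered Gaussian of standard deviation $n$, rounded to an integer and conditioned to have absolute value below $q/5$. For a uniform key $K\in\mathbb F_q^n$, an *LWE sample* is $(x,\langle K,x\rangle+e)$, with $x$ uniform and $e\sim\chi$.

**Assumption 3 (LWE).** For all large $n$, no algorithm running in time $\tau(n)$ distinguishes independent LWE samples from uniform pairs with advantage above $n^{-3}$. The *weak form* takes $\tau(n)=2^{n^c}$ for some $c>1/2$. The *strong form* takes $\tau(n)=2^{cn}$ for some $c>0$.

The best known attacks for these parameters take time $2^{\Theta(n)}$. Regev (2009) relates LWE to worst-case lattice problems.

## 6. Complexity Analysis

We begin with four lemmas about the algorithm. Complete proofs of all results appear in the supplementary material.

**Lemma 1 (Error Propagation).**

(a) *For functions $f,g$ on $\mathcal S_{h+d}$, we have $\|\bar T^df-\bar T^dg\|_h\le C\|f-g\|_{h+d}$.*

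(b) *For functions $f_1,\dots,f_H$, with $f_{H+1}=0$, and for either choice of sign,*

$$
\|(V_h^*-f_h)_\pm\|_h\le C\sum_{i=1}^H\|(Tf_{i+1}-f_i)_\pm\|_i .
$$

**Lemma 2 (Regression).** *Let $s\sim\rho_h$ carry a label $Y\in[-2,2]$ with $\mathbf E|Y-g(s)|\le e$ for some $g\in\mathcal F$. Given $\mathrm{poly}(D,B,1/\eta,\log(1/\delta))$ independent examples, `Regress` returns $f$ with $\|f-g\|_h\le2e+\eta$, with probability at least $1-\delta$.*

**Lemma 3 (Search).** *For a leaf evaluator $J$ with values in $[-1,1]$, `Search` estimates $(\bar T^dJ)(s)$ with root mean square error at most $\eta$, using $A^{O(d)}\eta^{-3}$ transitions and leaf evaluations.*

**Lemma 4 (Values to Strategies).** *If $\|V_h-V_h^*\|_h\le\epsilon/(4AC^2H)$ for all $h$, then Step 5 returns $\epsilon$-optimal strategies in polynomial time, with probability at least $0.9$.*

By Lemmas 2 and 4, a teacher who labels states with $V^*$ makes the game solvable in polynomial time. Without a teacher, each feedback iteration may multiply the error by $2C$.

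**Theorem 1.** *For $1\le d\le H$, the algorithm of Figure 1 has depth $d$ and solves the game to accuracy $\epsilon$ in time*

$$
A^{O(d)}\,(2C)^{O(H/d)}\,\mathrm{poly}(D,B,H,1/\epsilon).
$$

This amplification can be avoided if there is only one player, or if computation is free.

**Theorem 2.** *Algorithms of depth one solve, to accuracy $\epsilon$,*

(a) *every MDP in time $\mathrm{poly}(D,B,A,C,H,1/\epsilon)$;*

(b) *every game with $\mathrm{poly}(D,B,A,C,H,1/\epsilon)$ samples.*

Our main result says that the two conclusions cannot be combined.

**Theorem 3.** *Consider solving games with $B=6$ to accuracy $1/8$.*

(a) *Under weak LWE, no algorithm does so in time $\mathrm{poly}(D,A,C,H)$.*

(b) *Under strong LWE, no algorithm does so in time $\mathrm{poly}(D,H)\,(AC)^{o(\sqrt H/\log^4H)}$.*

(c) *Under strong LWE, for each fixed $0\le\alpha<1/2$, no algorithm of depth at most $H^\alpha$ does so in time $\mathrm{poly}(D,H)\,(AC)^{o(H^{1-\alpha}/\log^4H)}$.*

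**Search Depth.** Among algorithms polynomial in $D$, Theorems 1 and 3 identify the best exponent of $AC$ up to logarithmic factors. At depth one, as in approximate value iteration, it is $H$, however the one-step data are used. It falls to $\sqrt H$ at depth $\sqrt H$ and then stops improving. In MDPs, depth one already gives polynomial time, so in this setting the need for lookahead comes from the opponent.

## 7. Case Study: A Hard Game

Each player holds an encrypted balance, and the value of a position is proportional to the difference between the balances. A move is a proposed proof of decryption. Only the correct proof preserves the mover's balance. Although decryption is hard, the quality of any *given* proof is linear in few features.

**Parameters.** Take $n=km>1024$ with $m\le k$, and an integer $1\le L\le n$. Let $R$ be the power of two in $(q^2/2,q^2]$, and set $\Delta=4mq$ and $\ell=5\log_2R$. Since $q>n^3>32nLm$,

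$$
4nL\Delta<R. \tag{1}
$$

There are $n$ *stages* of $L$ *rounds* each. Round $t=jL+i$, with $0\le j<n$ and $0\le i<L$, has its own key $K_t\in\mathbb F_q^n$ and uses the unit $c_j=2^{-j}/(2R)$. In every round Max moves first and Min second. One terminal level follows, so $H=2nL+1$. The keys are the only unknown part of the game.

**Encryption.** A bit $b$ is encrypted as $(x,y)$, where $y=\langle K,x\rangle+e+b\lfloor q/2\rfloor$ is formed from a fresh LWE sample. It is always recovered by *decoding* $y-\langle K,x\rangle$, that is, by testing whether this residue is closer to $0$ or to $\lfloor q/2\rfloor$.

Each round has a *ledger* $(u,v,\bar u,\bar v)$. Here $u,v$ are the *balances* of Max and Min, and $\bar u,\bar v$ are their *vouchers*. A ledger is *valid* in round $jL+i$ if its entries are nonnegative integers with

$$
u\le\bar u+i\Delta,\qquad v\le\bar v+i\Delta,\qquad \bar u+\bar v\le R/2+2jL\Delta. \tag{2}
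$$

By (1), the entries are then below $R$. The initial ledger is $(R/2,0,R/2,0)$.

A round begins by drawing a uniform *password* in $\{0,\dots,R-1\}$. The $\ell$ bits of the ledger and password are encrypted under $K_t$, giving a ciphertext $(x_l,y_l)_{l\le\ell}$.

**Actions.** Cut a vector $x\in\mathbb F_q^n$ into $m$ blocks of length $k$. Let $x(z)\in\mathbb F_q^k$ be the polynomial curve of degree below $m$ whose values at $z=1,\dots,m$ are these blocks. Then $\langle K,x\rangle=\sum_{z=1}^m\langle K(z),x(z)\rangle$.

An action is a tuple $a=(a_1,\dots,a_\ell)$ of polynomials over $\mathbb F_q$ of degree at most $2m-2$. It *claims* the ledger and password obtained by decoding the residues $y_l-\sum_{z=1}^ma_l(z)$. The claim can be computed without the key. The *score* of the action is

$$
\sigma(a)=\#\{z\in\mathbb F_q:\ a_l(z)=\langle K_t(z),x_l(z)\rangle\text{ for all }l\}.
$$

The *honest* action, $a_l=\langle K_t(\cdot),x_l(\cdot)\rangle$, has score $q$ and makes a true claim. Every other action has score at most $2m-2$.

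**Moves.** Suppose Max plays $a$. Let $w$ be $\Delta$ plus the balance that $a$ claims for Max. His new balance is

$$
u^+=(w\bmod q)+\lfloor w/q\rfloor\,\sigma(a). \tag{3}
$$

Since $w\le2R\le2q^2$ and $q+2q(2m-2)\le\Delta$,

$$
u^+=u+\Delta\ \text{ if $a$ is honest},\qquad 0\le u^+\le\Delta\ \text{ otherwise}. \tag{4}
$$

His new voucher $\bar u^+$ is $\bar u$ if $a$ claims the correct password, and $0$ otherwise. Min then acts on the same ciphertext, and her action determines $v^+,\bar v^+$ by the same rules. Within a stage, the next ledger is $(u^+,v^+,\bar u^+,\bar v^+)$ and rewards are zero.

**Settlement.** At the end of every stage $j$ except the last, the vouchers $\bar u^+,\bar v^+$ are announced, and Max receives the *payment* $c_j(\bar u^+-\bar v^+)/2$. The next ledger is $(u',v',u',v')$, where

$$
u'=u^++(\bar v^++L\Delta-v^+),\qquad v'=v^++(\bar u^++L\Delta-u^+). \tag{5}
$$

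Thus a player who cashes a voucher without the balance to back it hands the shortfall to the opponent. This is where the second player is needed.

After the last stage, the game enters one of two terminal states. Their rewards are $\pm1/2$, and the probabilities are chosen so that the mean reward is $c_{n-1}(u^+-v^+)$.

**States and Sampling.** A state displays:

- its level and the current ciphertext;
- the ciphertext and both actions of the previous round, if there is one;
- Max's current action, when Min is to move;
- the announced vouchers, if a settlement immediately preceded the round.

For a level in round $t\ge1$, define $\rho_h$ by starting round $t-1$ from a uniformly random valid ledger and playing uniformly random actions. In round $0$, start from the initial ledger instead. Let $\rho_H$ be uniform, and let $\mathcal S_h$ be the support of $\rho_h$.

**Results.** Two lemmas imply Theorem 3.

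**Lemma 5 (Structure).** *For every choice of keys, the game has value $1/4$ and satisfies Assumptions 1 and 2 with*

$$
D=2q^{k+1},\qquad B=6,\qquad A=q^{(2m-1)\ell},\qquad C=R^4A^3 .
$$

*The feature maps do not depend on the keys, and each coordinate is computable in time $\mathrm{poly}(n)$.*

**Lemma 6 (Security).** *Draw the keys independently and uniformly. Let an algorithm with running time $N$ train and then play Max against uniformly random moves. The probability that this game contains a nonzero payment is at most*

$$
N2^{-n}+nL\cdot\mathrm{Adv}+\xi ,
$$

*where $\mathrm{Adv}$ is the advantage of an LWE distinguisher running in time $ND\,\mathrm{poly}(n)$. One may always take $\xi=2NR^{-L}$. If the algorithm has depth below $L$, one may take $\xi=2n/R$.*

## 8. Conclusion & Future Work

Linear optimal values, a simulator and full coverage make single-agent learning tractable. Under LWE they do not make self-play tractable, and tree search of depth about $\sqrt H$ has essentially the best horizon dependence available to an algorithm polynomial in the dimension.

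Two questions remain. First, our lower bounds are superpolynomial but at most quasi-polynomial in $DACH$, so they do not exclude a quasi-polynomial algorithm. Second, our games need a growing number of actions, and the case of a constant number is open.

# Supplementary Material

## A. Outline

Sections B.1–B.5 prove the upper bounds. Sections B.6–B.8 prove the lower bounds and can be read independently.

## B. Proofs

### B.1 Proof of Lemma 1

For either owner, $|\bar Tf-\bar Tg|\le\max_aP_a|f-g|$. Apply this $d$ times, choosing the maximizing action at each state. The result bounds $|\bar T^df-\bar T^dg|$ by the expectation of $|f-g|$ under some Markov strategies. Assumption 2 gives (a).

For (b), let $e_h=(V_h^*-f_h)_\pm$. For either owner, $(Tf-Tg)_\pm\le\max_aP_a(f-g)_\pm$, so

$$
e_h\le\max_aP_ae_{h+1}+(Tf_{h+1}-f_h)_\pm .
$$

Unroll this inequality and apply Assumption 2 to each term. ∎

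### B.2 Proof of Lemma 2

The unit $\ell_1$ ball has a $\gamma$-net of size at most $(3/\gamma)^D$. The loss is bounded by $B+2$ and is $B$-Lipschitz in $\theta$. By Hoeffding's inequality and a union bound over a net, all empirical losses are within $\eta/2$ of their means with probability at least $1-\delta$. On this event $\mathbf E|f-Y|\le e+\eta$, and the triangle inequality finishes the proof. ∎

### B.3 Proof of Lemma 3

Let $c$ be the least integer with $4^c\ge28A$. We define a random estimate $S(s,d,i)$ of $(\bar T^dJ)(s)$ with mean square error at most $4^{-i}$.

If $i=0$, return $0$. Otherwise, if $d=0$, return $J(s)$. In the remaining case put $I=i+c$ and compute, for each action,

$$
\hat Q(a)=r(s,a)+\sum_{l=1}^{I}\operatorname{avg}\,[\,S(s',d-1,l)-S(s',d-1,l-1)\,].
$$

The $l$-th average uses $6^{I-l}$ independent copies, each with a fresh $s'\sim P(\cdot\mid s,a)$. Return $\operatorname{opt}_a\hat Q(a)$, clipped to $[-1,1]$.

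We argue by induction on $d$. The means telescope, so $\hat Q(a)$ has bias at most $2^{-I}$. The $l$-th difference has second moment at most $9\cdot4^{-l}$, so the variance is at most

$$
\sum_{l\le I}9\cdot4^{-l}6^{l-I}\le27\cdot4^{-I}.
$$

The returned value therefore has mean square error at most $28A\,4^{-I}\le4^{-i}$.

If the cost at depth $d-1$ and accuracy index $l$ is at most $W8^l$, with $W\ge1$, then the cost at depth $d$ is at most

$$
A\sum_{l\le I}6^{I-l}\cdot3W8^l\le12A\,8^c\,W8^i .
$$

Since $12A\,8^c=A^{O(1)}$, taking $i=\lceil\log_2(1/\eta)\rceil$ proves the lemma. ∎

### B.4 Proofs of Lemma 4 and Theorem 1

Let $e=\epsilon/(4AC^2H)$ and $\eta=\epsilon/(6ACH)$, and use $\lceil\eta^{-2}\rceil$ successors per label. By Assumption 2, the labels have mean absolute error at most $Ce+\eta$. Lemma 2 and a union bound give, with probability at least $0.9$,

$$
\|Q_h(\cdot,a)-Q_h^*(\cdot,a)\|_h\le2Ce+3\eta\quad\text{for all }h,a .
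$$

Fix Max's greedy strategy and a Markov best response. The expected payoff minus $\rho_1V_1^*$ equals $\sum_h\mathbf E[Q_h^*(s_h,a_h)-V_h^*(s_h)]$. The difference inside the expectation is nonnegative at Min's states. At Max's states it is at least $-\sum_a|Q_h-Q_h^*|(s_h,a)$. The loss is thus at most $ACH(2Ce+3\eta)=\epsilon$. The argument for Min is symmetric, which proves Lemma 4.

For Theorem 1, run `Search` and `Regress` with accuracy $\eta'$, and put $e_h=\|V_h-V_h^*\|_h$. By Lemmas 1(a), 2 and 3, with probability at least $0.9$,

$$
e_h\le2Ce_{h+d_h}+3\eta'\quad\text{for all }h .
$$

Since $e_{H+1}=0$, we get $e_h\le3\eta'(2C)^{\lceil H/d\rceil}$. Choose $\eta'$ so that this equals $e$, and apply Lemma 4. The cost is $A^{O(d)}$ times a polynomial in $D,B,H,1/\eta'$. ∎

### B.5 Proof of Theorem 2

Draw $N_0$ states at each level, and $M$ successors for each state and action. Let $\hat T$ be the empirical Bellman operator. For fixed $f\in\mathcal F$, we have $\mathbf E|\hat Tf-Tf|\le B\sqrt{A/M}$. Apply the net argument of Section B.2 to pairs $(f_h,f_{h+1})$. With polynomial $N_0$ and $M$, and with probability at least $0.9$, the empirical versions of

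$$
\rho_hf_h\quad\text{and}\quad\|(Tf_{h+1}-f_h)_\pm\|_h
$$

are accurate to within $\eta$, simultaneously for all $h$ and all $f\in\mathcal F^H$.

For (b), minimize the empirical version of $\sum_h\|Tf_{h+1}-f_h\|_h$. This sum vanishes at $V^*$, so its true value at the minimizer is at most $4H\eta$. Lemma 1(b) gives $\|f_h-V_h^*\|_h\le4CH\eta$.

For (a), minimize the empirical version of

$$
G(f)=\sum_h\rho_hf_h+2CH\sum_h\|(Tf_{h+1}-f_h)_+\|_h .
$$

In an MDP, $(\hat Tf_{h+1}-f_h)_+$ is a maximum of affine functions of the parameters. The minimization is therefore a linear program of polynomial size. By $|x|=x+2(-x)_+$ and Lemma 1(b),

$$
\sum_h\|f_h-V_h^*\|_h\le G(f)-G(V^*).
$$

At the empirical minimizer, the right side is at most $2H(1+2CH)\eta$.

In both cases, choose $\eta$ small enough to apply Lemma 4. ∎

### B.6 Proof of Lemma 5

*Validity.* Suppose (2) holds in round $jL+i$. An honest action claims the correct password, so (4) gives $u^+\le\bar u^++(i+1)\Delta$ for every action. The same holds for Min. Vouchers do not increase within a stage, so validity is preserved there.

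At a settlement, both bracketed terms in (5) are therefore nonnegative, and $u'+v'=\bar u^++\bar v^++2L\Delta$. Hence the new ledger is valid.

The payment in stage $j$ has absolute value at most $2^{-j}/4$, so the payments total at most $1/2$. The terminal mean has absolute value at most $2^{-n}$. The game is thus well defined, and its absolute rewards sum to at most $1$.

*Values.* We claim that in stage $j$,

$$
V^*=c_j(u-v)\ \text{ at Max's states},\qquad V^*=c_j(u^+-v-\Delta)\ \text{ at Min's states}. \tag{6}
$$

Argue backward over rounds. Every action of Min has $Q^*=c_j(u^+-v^+)$. This is immediate within a stage and in the final round. At a settlement it follows from (5), because $c_{j+1}=c_j/2$ and

$$
\tfrac12(\bar u^+-\bar v^+)+\tfrac12(u'-v')=u^+-v^+ .
$$

By (4), the largest possible $v^+$ is $v+\Delta$ and the largest possible $u^+$ is $u+\Delta$. This proves (6). The initial value is $c_0R/2=1/4$.

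*Linearity.* Let $\kappa_t$ be the probability vector on $\mathbb F_q\times\mathbb F_q^k$ given by $\kappa_t(z,\zeta)=\mathbf 1\{K_t(z)=\zeta\}/q$. Equation (3) says that $u^+=\langle\kappa_t,F\rangle$, where

$$
F(z,\zeta)=(w\bmod q)+q\lfloor w/q\rfloor\,\mathbf 1\{a_l(z)=\langle\zeta,x_l(z)\rangle\text{ for all }l\}.
$$

The vector $F$ has entries in $[0,2R]$ and depends only on the ciphertext and the action. The same holds for $v^+$. Any known number is also linear in $\kappa_t$, through a constant vector.

A state of round $t\ge1$ displays the previous ciphertext, the previous actions, and any vouchers used in (5). Each of $u,v$ is therefore the inner product of $\kappa_{t-1}$ with a known vector whose entries have absolute value at most $3R$. In round $0$ the balances are known, and we set $\kappa_{-1}=\kappa_0$.

By (6), $V^*$ is linear in $\theta=\frac12(\kappa_{t-1},\kappa_t)$, with features bounded by $2c_j\cdot6R\le6$. The same holds for $Q^*$, which equals $c_j(u^+-v-\Delta)$ at Max's states and $c_j(u^+-v^+)$ at Min's. Terminal values are known constants.

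*Concentrability.* For target level $h'\le2$ the ratio is at most $A$, and for $h'=H$ it is at most $2$.

Otherwise $h'$ lies in a round $t\ge1$. A draw from $\rho_h$ with $h\le h'$, continued by any strategies, is a play from a valid ledger in round $t-1$ or earlier. Its state at level $h'$ is a fixed function of three things:

- the ledger of round $t-1$;
- at most three actions;
- the passwords and encryption randomness $\omega$ of rounds $t-1$ and $t$.

The law of $\omega$ does not depend on the strategies, so each such triple has probability at most $\mathbf P(\omega)$. In the definition of $\rho_{h'}$, it has probability at least $\mathbf P(\omega)/(R^4A^3)$. This proves Assumption 2, and also shows that play never leaves the sets $\mathcal S_h$. ∎

### B.7 Proof of Lemma 6

The interaction forms a forest. Its roots are the ledgers used to generate draws from $\rho$, together with the start of the evaluation game. We store the ledger and password at each node, so the simulator never needs to decrypt. In every experiment below, the algorithm is stopped if it exceeds its time or depth limit.

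Call a stage on a path *sealed* if the path contains the settlement that opens it, or if it is stage $0$ of the evaluation game. Let $\mathsf{Bad}$ be the event that some path traverses an entire sealed stage on which one player claims all $L$ passwords correctly. A nonzero payment in the evaluation game implies $\mathsf{Bad}$.

*Step 1: remove the dependence of rewards on the keys.* Define experiment $E_{nL}$ by two changes:

1. Terminal states are chosen by fair coins.
2. Every settlement closing a sealed stage uses vouchers $(0,0)$.

Ledger entries are reduced modulo $R$, so the experiment is always defined. Until $\mathsf{Bad}$ occurs, neither this reduction nor the second change has any effect. Each real terminal transition is within total variation $2^{-n}$ of a fair coin. Coupling the two experiments gives

$$
\mathbf P_{\rm real}(\mathsf{Bad})\le\mathbf P_{E_{nL}}(\mathsf{Bad})+N2^{-n}.
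$$

In $E_{nL}$, a voucher announced for a sealed stage is $0$. For an unsealed stage, it is the root's voucher if that player claimed every password since the root correctly, and $0$ otherwise. Hence all announcements and rewards, and the event $\mathsf{Bad}$, can be computed from the root ledgers, passwords, ciphertexts, actions and fair coins. No key is needed for them.

*Step 2: remove the ciphertexts, last round first.* Let $E_t$ be $E_{nL}$ with all ciphertexts of rounds $t,t+1,\dots$ replaced by independent uniform strings. Passwords are still drawn and stored.

Given pairs $(x,y)$ that are either LWE samples or uniform, simulate the interaction as follows.

- Choose $K_0,\dots,K_{t-1}$, and generate the rounds before $t$ as in $E_{nL}$.
- In round $t$, encrypt each bit $b$ as $(x,y+b\lfloor q/2\rfloor)$, using a fresh pair. The ledger of this round is either a root ledger or is computed using earlier keys only.
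- In later rounds, output uniform strings.

The scores in round $t$ depend on the unknown $K_t$. They affect only later ledgers, which are not encrypted and, by Step 1, are not needed for anything else.

The simulation is exactly $E_{t+1}$ on LWE samples and exactly $E_t$ on uniform pairs. It takes time $ND\,\mathrm{poly}(n)$, including the computation of features. Let the distinguisher choose $t\in\{0,\dots,nL-1\}$ uniformly and report whether $\mathsf{Bad}$ occurs. Telescoping gives

$$
|\mathbf P_{E_{nL}}(\mathsf{Bad})-\mathbf P_{E_0}(\mathsf{Bad})|=nL\cdot\mathrm{Adv}.
$$

*Step 3: bound the last experiment.* In $E_0$, passwords in sealed stages influence nothing that the algorithm sees. Conditional on the whole interaction, they are independent and uniform. Each traversal of a sealed stage thus causes $\mathsf{Bad}$ with probability at most $2R^{-L}$, and there are at most $N$ traversals.

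Now suppose the depth is $d<L$. A draw from $\rho$ contains at most one move of a sealed stage, so $d$ further moves cannot complete the $2L$ moves of that stage. Every traversal must therefore begin inside the evaluation game, and at least its first two moves belong to that game. So $\mathsf{Bad}$ requires a correct password claim in the first round of one of that game's $n$ stages. This has probability at most $2n/R$. ∎

### B.8 Proof of Theorem 3

By Lemma 5, a $1/8$-optimal strategy for Max earns at least $1/8$ against random moves. The terminal reward contributes at most $2^{-n}$ in expectation, and the payments total at most $1/2$. Such a strategy therefore obtains a nonzero payment with probability at least $1/5$. An algorithm that solves the game obtains one with probability at least $2/15$.

It remains to make the bound of Lemma 6 tend to zero. Lemma 5 gives

$$
\log D=O(k\log n),\qquad \log(AC)=O(m\log^2n).
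$$

(a) Take $k=m$ and $L=n$. A polynomial-time algorithm has $N=2^{O(\sqrt n\log^2n)}$, and the distinguisher's running time has the same form. Weak LWE gives $nL\cdot\mathrm{Adv}\le1/n$. The terms $N2^{-n}$ and $2NR^{-n}$ also vanish.

(b) Take $m=\lceil\log^2k\rceil$ and $L=n$. Then $\log D=O(n/\log n)$, $\log(AC)=O(\log^4n)$ and $\sqrt H=\Theta(n)$. The stated running time is $2^{o(n)}$, and so is that of the distinguisher. Under strong LWE, all three terms vanish.

(c) Take $m$ as in (b), and let $L$ be the least positive integer with $L>(2nL+1)^\alpha$. Then $L=\Theta(n^{\alpha/(1-\alpha)})$, which is at most $n$ for large $n$, and $H^{1-\alpha}=\Theta(n)$. The running time is again $2^{o(n)}$. The depth is below $L$, so Lemma 6 applies with $\xi=2n/R$, and all three terms vanish.

In each case this contradicts the lower bound of $2/15$. ∎
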